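# A MULTIGRID CLIQUE DECOMPOSITION OF LINEAR SIZE FOR ELLIPTIC SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chordal decomposition replaces a sparse semidefinite constraint by smaller ones, but on meshes in two or more dimensions its blocks grow under refinement. We show that for elliptic problems a multigrid hierarchy removes this growth with no loss of accuracy. We consider linear finite elements with $N$ unknowns on nested quasi-uniform meshes in dimension $d\ge2$. The matrices must satisfy an elementwise upper bound and a Gårding inequality, both with constant $\Lambda$. Systems and rough coefficients are allowed. We construct $O(\Lambda N)$ cliques of size $O(\Lambda^d)$, the same for all these matrices, such that positive semidefiniteness is equivalent to a decomposition over the cliques. Semidefinite programs (SDPs) with a uniformly elliptic constraint therefore have exact reformulations of linear size, with blocks that do not grow with the mesh. The same cliques give exact moment relaxations of mesh-independent order for a class of nonconvex semilinear polynomial energies, provided the minimizers are uniformly bounded and have uniform quadratic growth. Two planar examples show that blocks must grow without ellipticity, and that local patches with a bounded number of global variables do not suffice.

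**Key words.** multigrid, semidefinite programming, chordal decomposition, sparse polynomial optimization, finite elements

**AMS subject classifications.** 65N30, 65N55, 90C22, 90C23, 90C51

## 1. Introduction

Much of large scale semidefinite programming rests on one fact: a positive semidefinite matrix with a chordal sparsity pattern is a sum of positive semidefinite matrices supported on cliques [1]. This theorem and its dual [13] underlie conversion methods [14] and sparse relaxations of polynomial optimization problems (POPs) [17, 22]. When the cliques are bounded, an interior point iteration can be done in linear time [23]. This is the situation for problems discretized on an interval. On a regular mesh with $N$ unknowns in dimension $d$, however, every chordal extension has a clique of order at least $N^{1-1/d}$.

Campos and Parpas [8] proposed that SDPs arising from a discretization should exploit the hierarchy of grids as well as sparsity. For chain-structured POPs they constructed primal and dual prolongation operators and used them to initialize an interior point method. The fine SDP itself is unchanged, so this does not address the growth of cliques in higher dimensions.

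Here we use the hierarchy to change the fine SDP. Let $V_J$ be the finite element space on the finest mesh $\mathcal T_J$, and consider

$$\min_{y\in Y}\ c^\top y\quad\text{s.t.}\quad a_y(u)\triangleq\sum_{T\in\mathcal T_J}a_{y,T}(u)\ge0\ \text{ for all }u\in V_J. \tag{1}$$

Each $a_{y,T}$ is a quadratic form in $u|_T$ that depends affinely on $y$. Eigenvalue constraints in structural design and energy stability conditions have this form. Under the mesh assumptions of section 2, our results are as follows.

1. For $\Lambda$-elliptic forms (Definition 1), the constraint in (1) is equivalent to $O(\Lambda N)$ linear matrix inequalities (LMIs) of size $O(\Lambda^d)$ in additional unknowns (Theorem 7 and Corollary 8).

2. If the design variables and their constraints are attached to single elements, then for fixed $\Lambda$ a Newton system of the reformulation can be solved in $O(N^{3(d-1)/d})$ operations. This is the usual cost of factorizing one stiffness matrix.

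3. We also treat energies that are the sum of an elliptic, possibly indefinite, quadratic part and an SOS-convex potential of at most critical degree. If the minimizers are uniformly bounded and have uniform quadratic growth, a moment relaxation of size $O(N)$ is exact and returns the global minimizer (Theorem 10).

4. Without ellipticity, every exact formulation may need a block of size $\sqrt{N/2}$. With ellipticity, fine patches and a bounded coarse space may still fail (Propositions 11 and 12).

The closest exact result that we know is Kočvara's arrow decomposition [15], which treats a sum of positive semidefinite element matrices with a thin border. The last step of Theorem 7 is of this type. Our element matrices are indefinite, and most of the proof is spent reaching a form to which such a step applies. Sparse Cholesky factorizations in multiresolution bases [20] allow rough coefficients, but they are approximate and have logarithmic factors in their size. Liftings by partial sums [6] restore sparsity lost to a few dense constraints, but do not reduce the width of the underlying mesh. Fantuzzi and Fuentes [11] prove convergence of chordal moment relaxations for a broader class of integral functionals than ours, and identify clique growth as a main obstacle in higher dimensions. To our knowledge, no exact formulation of linear size with bounded blocks was known for general elliptic constraints.

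We borrow several tools. Shifted decompositions come from approximation schemes [3, 5], and a small family of diagonal shifts appears in [9]. The estimates in section 4 are versions of the multilevel norm equivalence [7, 18], which we derive using the interpolant of [10]. We need them in a stronger form than usual, with every step of the proof confined to one clique.

Section 2 fixes the notation and section 3 defines the cliques. Section 4 proves the multilevel estimates, and section 5 proves the decomposition theorem. Section 6 treats POPs, and section 7 contains the negative results.

## 2. Notation and preliminaries

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz polytope, and let $h_j=2^{-j}$. Let $\mathcal T_0,\mathcal T_1,\dots$ be nested conforming simplicial meshes of $\Omega$. Each $T\in\mathcal T_j$ has diameter at most $h_j$ and contains a ball of radius $\gamma h_j$. The set of facets of $\mathcal T_j$ is $\mathcal F_j$.

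Fix a nonempty union $\Gamma$ of closed boundary facets of $\mathcal T_0$. The space $V_j$ consists of the continuous functions $\bar\Omega\to\mathbb R^m$ that are affine on each element of $\mathcal T_j$ and vanish on $\Gamma$. The finest level is $J\ge1$, and $N=\dim V_J$.

We write $\|\cdot\|$ for the $L^2$ norm and $\|v\|_1^2=\|v\|^2+\|\nabla v\|^2$. A subscript $T$ restricts the integral to $T$. Unless stated otherwise, constants $C,C_0,C_1,\dots$ depend only on $\Omega,\mathcal T_0,\Gamma,\gamma$, and $m$. Since $\Omega$ is Lipschitz, the elements around a vertex are connected through facets containing that vertex.

A *finite element form* is a sum $a=\sum_{T\in\mathcal T_J}a_T$, where $a_T(v)$ is an arbitrary quadratic form in $v|_T$. Its bilinear form is $a(\cdot,\cdot)$.

DEFINITION 1. *Let $\Lambda\ge1$. A finite element form is $\Lambda$-elliptic if, for all $v\in V_J$ and $T\in\mathcal T_J$,*

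$$a_T(v)\le\Lambda\|v\|_{1,T}^2,\qquad a(v)\ge\|\nabla v\|^2-\Lambda\|v\|^2. \tag{2}$$

The lower bound is required only for the assembled form, and it does not imply $a\ge0$.

*Example 2.* Let $m=d$, let $\varepsilon(u)$ be the symmetric gradient, and fix $\omega,\rho_0\ge0$. Put

$$a_{y,T}(u)=\int_T y_T|\varepsilon(u)|^2-\omega^2(y_T+\rho_0)|u|^2,\qquad 0<y_{\min}\le y_T\le y_{\max}.$$

Then $a_y\ge0$ says that the design $y$ has fundamental frequency at least $\omega$. By Korn's inequality, a fixed multiple of $a_y$ is $\Lambda$-elliptic, with $\Lambda$ independent of $y$ and $J$.

## 3. Multigrid cliques

The construction has two parameters, an odd integer $K\ge6d$ and a coarse level $\ell\le J$. Both are chosen in section 5. We add two families of variables to the nodal values of $u$, which are variables of level $J$. Every variable is located at a node or at the barycenter of a facet.

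**Restriction variables.** For $0\le j\le J$ and $F\in\mathcal F_j$, introduce a variable $\bar u_{j,F}\in\mathbb R^m$ of level $j$, replaced by zero if $F\subset\Gamma$. We impose

$$|F|\,\bar u_{J,F}=\int_Fu\quad(F\in\mathcal F_J),\qquad |F|\,\bar u_{j-1,F}=\sum_{F'\in\mathcal F_j,\ F'\subset F}|F'|\,\bar u_{j,F'}\quad(F\in\mathcal F_{j-1}). \tag{3}$$

The following are linear expressions in these variables, defined whether or not (3) holds.

- $D_j$ is the function that is affine on each element of $\mathcal T_j$ and has facet means $\bar u_{j,F}$. Its elementwise gradient is $g_j$.
- $Q_j\in V_j$ takes, at each node $x\notin\Gamma$, the average of the values $D_j|_T(x)$ over $T\ni x$.
- $c_j=Q_j-Q_{j-1}$ for $j\ge1$.

The first equation in (3) gives $D_J=Q_J=u$. The vector of all $\bar u_{\ell,F}$ is denoted by $z$, and we give it the Euclidean norm $|z|\triangleq\|D_\ell\|$.

**Prolongation variables.** For each shift $\sigma\in\{0,\dots,K-1\}$, the *boxes* of level $j$ are

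$$(\sigma,\dots,\sigma)+Kh_j\big(n+[0,1)^d\big),\qquad n\in\mathbb Z^d.$$

For fixed $\sigma$ they are nested. A node $x$ of $\mathcal T_j$ is *free* for $\sigma$ if $x+[-h_j,h_j]^d$ lies in the interior of one box of level $j$.

The hyperplane $x_i=kh_j$ bounds these boxes exactly when $k\equiv2^j\sigma\pmod K$. Since $K$ is odd, this holds for exactly one $\sigma$. Hence a node fails to be free for some number $\nu\le3d$ of shifts. Put $\chi_{j,x}^\sigma=K/(K-\nu)$ if $x$ is free for $\sigma$, and $\chi_{j,x}^\sigma=0$ otherwise. Then

$$\sum_\sigma\chi_{j,x}^\sigma=K,\qquad\sum_\sigma(\chi_{j,x}^\sigma-1)^2=\nu+\frac{\nu^2}{K-\nu}\le6d. \tag{4}$$

Introduce the nodal values of functions $u_j^\sigma\in V_j$ as variables of level $j$. At the nodes of the corresponding levels we impose

$$u_0^\sigma=Q_0,\qquad u_j^\sigma(x)=u_{j-1}^\sigma(x)+\chi_{j,x}^\sigma c_j(x),\qquad\sum_\sigma u_J^\sigma(x)=Ku(x). \tag{5}$$

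The last equation follows from the others by (4), but we keep it in the list. Let $\xi$ be the vector of all variables. For each $u\in V_J$, equations (3) and (5) have a unique solution $\xi=\mathcal Lu$. Its $z$ component is denoted by $Zu$.

**Cliques.** For a box $B$, let $\Omega_B$ be the union of the elements of $\mathcal T_J$ with barycenter in $B$. Boxes with $\Omega_B=\emptyset$ are discarded. There are three kinds of cliques.

- The *root clique* contains all variables of level $0$.
- For $j\ge1$ and $T\in\mathcal T_{j-1}$, an *element clique* of level $j$ contains all variables of levels $j-1$ and $j$ within distance $4h_j$ of $T$.
- For each $\sigma$ and each box $B$ of level $j\ge1$, a *box clique* of level $j$ contains the nodal values of $u_j^\sigma$ and $u_{j-1}^\sigma$ whose hat functions do not vanish identically on $\Omega_B$.

Finally, $z$ is added to every clique. There are at most $CKN$ cliques, each with at most $C(K^d+h_\ell^{-d})$ variables. Each variable outside $z$ lies in at most $C$ cliques.

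For a clique $\Phi$, let $X_\Phi\subset\mathbb R^\Phi$ be the subspace defined by those equations in (3) and (5) that involve only variables of $\Phi$. Every equation belongs to some clique.

DEFINITION 3. *The cone $\Sigma$ consists of the quadratic forms $\sum_\Phi q_\Phi(\xi_\Phi)$ with $q_\Phi\ge0$ on $X_\Phi$ for every $\Phi$. We write $p\preceq q$ if $q-p\in\Sigma$.*

Forms are compared here as polynomials in the independent variables $\xi$. Thus an equation may be used only inside a clique that contains it. Substituting $\xi=\mathcal Lu$ shows that $a(u)\succeq0$ implies $a\ge0$ on $V_J$.

## 4. Sparse certificates for multilevel estimates

In the next two proofs, each elementary inequality concerns one element or facet and its neighbors. The inequality and the equations used for it therefore lie in one element clique or in the root clique. Summing such inequalities gives a relation $\preceq$. All constants are independent of $K$ and $\ell$.

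We record two relations of this kind. For a field $g$ that is constant on the elements of $\mathcal T_j$ and zero outside $\Omega$, let $[g]$ be its jump across a facet, and set

$$\mathcal J_j(g)=h_j\sum_{F\in\mathcal F_j}\int_F|[g]|^2.$$

If $g$ is constant on the elements of $\mathcal T_{j-1}$, then $\mathcal J_j(g)=\frac12\mathcal J_{j-1}(g)$. If $g'$ is constant on the elements of $\mathcal T_j$, the bound $|[g']|^2\le\frac32|[g]|^2+3|[g'-g]|^2$ therefore gives

$$\mathcal J_j(g')\preceq\tfrac34\mathcal J_{j-1}(g)+C\|g'-g\|^2. \tag{6}$$

Next, for functions $f_j$ and $j>i$, Young's inequality on each element gives

$$\|f_j\|^2\preceq(1+2^{i-j})\|f_{j-1}\|^2+(1+2^{j-i})\|f_j-f_{j-1}\|^2.$$

Since $\prod_{n\ge1}(1+2^{-n})<3$ and $1+2^{j-i}\le h_i^2h_j^{-2}$, iteration yields

$$\|f_J\|^2\preceq3\|f_i\|^2+3h_i^2\sum_{j>i}h_j^{-2}\|f_j-f_{j-1}\|^2. \tag{7}$$

We use (7) only for $f_j=D_j$ and $f_j=u_j^\sigma-Q_j$, and (6) only for their elementwise gradients. These expressions have the required locality.

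LEMMA 4. *The restriction variables satisfy the following.*

(a) $\sum_{j=1}^Jh_j^{-2}\big(\|D_j-D_{j-1}\|^2+\|c_j\|^2\big)\preceq C\|\nabla u\|^2$.

(b) *$\|u\|^2\preceq3|z|^2+C_2h_\ell^2\|\nabla u\|^2$, and the last term can be omitted if $\ell=J$.*

(c) *$|Zv|\le C_0\|\nabla v\|$ for all $v\in V_J$.*

*Proof.* (a) Let $T\in\mathcal T_{j-1}$. The divergence theorem and (3) give $\int_Tg_j=\int_Tg_{j-1}$, because the contributions of the interior facets cancel. Hence, on the element clique of $T$,

$$\|g_j\|_T^2=\|g_{j-1}\|_T^2+\|g_j-g_{j-1}\|_T^2.$$

Summing over $T$ and $j$ and using $g_J=\nabla u$, we obtain

$$\|g_0\|^2+\sum_{j=1}^J\|g_j-g_{j-1}\|^2\preceq\|\nabla u\|^2. \tag{8}$$

Apply (6) with $g=g_{j-1}$ and $g'=g_j$, and sum over $j$. Since $\mathcal J_0(g_0)\preceq C\|g_0\|^2$, moving the terms with the factor $\frac34$ to the left gives

$$\sum_{j=0}^J\mathcal J_j(g_j)\preceq C\|\nabla u\|^2. \tag{9}$$

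On $T$, the function $D_j-D_{j-1}$ is continuous at the barycenters of the interior facets. Its oscillation is therefore at most $Ch_j\max_T|g_j-g_{j-1}|$. By (3) it has mean zero on each facet of $T$, so

$$h_j^{-2}\|D_j-D_{j-1}\|^2\preceq C\|g_j-g_{j-1}\|^2. \tag{10}$$

On an interior facet or a facet in $\Gamma$, the jump $[D_j]$ is affine with mean zero, so $|[D_j]|\le h_j|[g_j]|$. Now pass from element to element around a vertex $x$, ending at a facet in $\Gamma$ if $x\in\Gamma$. This bounds $|Q_j(x)-D_j|_{T'}(x)|$, for every $T'\in\mathcal T_j$ containing $x$, by $Ch_j\sum_{F\ni x}|[g_j]|$. Consequently,

$$h_j^{-2}\|Q_j-D_j\|^2\preceq C\mathcal J_j(g_j). \tag{11}$$

Since $c_j=(Q_j-D_j)+(D_j-D_{j-1})+(D_{j-1}-Q_{j-1})$, relations (8)–(11) prove (a).

(b) Apply (7) with $f_j=D_j$ and $i=\ell$, and use (a).

(c) At $\xi=\mathcal Lv$ we have $\|D_\ell\|\le\|v\|+\sum_{j>\ell}\|D_j-D_{j-1}\|$. Now use (a) and the Poincaré inequality. ∎

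The next lemma bounds the total error of all $K$ prolongations independently of $K$.

LEMMA 5. $\sum_\sigma\|u_J^\sigma-u\|_1^2\preceq C_1\|\nabla u\|^2$.

*Proof.* Fix $\sigma$, and put $e_j=u_j^\sigma-Q_j$ and $v_j=e_j-e_{j-1}$. These functions belong to $V_j$ for arbitrary values of the variables. Integration by parts on the elements of $\mathcal T_{j-1}$ gives the polynomial identity

$$\|\nabla e_j\|^2=\|\nabla e_{j-1}\|^2+2\sum_{F\in\mathcal F_{j-1}}\int_Fv_j\cdot[\nabla e_{j-1}]n_F+\|\nabla v_j\|^2,$$

where $n_F$ is the unit normal that orients the jump. Young's inequality on each facet and the inverse inequalities for affine functions give

$$\|\nabla e_j\|^2\preceq\|\nabla e_{j-1}\|^2+\tfrac14\mathcal J_{j-1}(\nabla e_{j-1})+Ch_j^{-2}\|v_j\|^2.$$

Adding (6), we find

$$\|\nabla e_j\|^2+\mathcal J_j(\nabla e_j)\preceq\|\nabla e_{j-1}\|^2+\mathcal J_{j-1}(\nabla e_{j-1})+Ch_j^{-2}\|v_j\|^2.$$

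These relations telescope, and $e_0=0$ on the root clique. Together with (7) for $i=0$, they give

$$\|e_J\|_1^2\preceq C\sum_{j=1}^Jh_j^{-2}\|v_j\|^2.$$

On an element clique, (5) says that $v_j(x)=(\chi_{j,x}^\sigma-1)c_j(x)$ at the nodes in that element. By (4) and the equivalence of the $L^2$ and scaled nodal norms on a simplex, the sum of $\|v_j\|^2$ over the shifts is $\preceq C\|c_j\|^2$. Lemma 4(a) and $Q_J=u$ complete the proof. ∎

## 5. Exact SDP reformulations

### 5.1. The decomposition theorem

For one shift the box cliques form a tree, and the usual elimination argument applies.

LEMMA 6. *If a finite element form $q$ is nonnegative on $V_J$, then $q(u_J^\sigma)\succeq0$ for every $\sigma$.*

*Proof.* Fix $\sigma$. For a box $B$ of level $j$, let $Y_B\subset V_j$ consist of the functions whose nonzero nodal values occur only at free nodes in $B$. These functions vanish on $\Omega_{B'}$ for every other box $B'$ of that level.

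By downward induction we construct quadratic forms $P_B$ on $V_j$, one for each box of level $j$, with two properties: $P_B(v)$ depends only on $v|_{\Omega_B}$, and $\sum_BP_B\ge0$ on $V_j$. At level $J$, take $P_B=\sum_{T\subset\Omega_B}q_T$.

Suppose the forms of level $j\ge1$ are given. For $v\in V_{j-1}$ and $\psi\in Y_B$, the two properties imply $P_B(v+\psi)\ge-\sum_{B'\ne B}P_{B'}(v)$. A quadratic function that is bounded below attains its minimum, so

$$S_B(v)\triangleq\min_{\psi\in Y_B}P_B(v+\psi)$$

is well defined. It is a quadratic form (a generalized Schur complement), and it depends only on $v|_{\Omega_B}$. Adding the minimizing functions $\psi$ of all boxes to $v$ shows that $\sum_BS_B(v)\ge0$. For a box $\hat B$ of level $j-1$, put $P_{\hat B}=\sum_{B\subset\hat B}S_B$. This completes the induction.

We now have the polynomial identity

$$q(u_J^\sigma)=\sum_{j=1}^J\ \sum_{B\text{ of level }j}\big(P_B(u_j^\sigma)-S_B(u_{j-1}^\sigma)\big)+\sum_{B\text{ of level }0}P_B(u_0^\sigma).$$

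The last sum is a nonnegative form on the root clique. The term in parentheses belongs to the box clique of $B$. The equations of that clique state that $u_j^\sigma-u_{j-1}^\sigma$ vanishes at its level $j$ nodes that are not free. This difference therefore agrees on $\Omega_B$ with an element of $Y_B$, and the term is nonnegative by the definition of $S_B$. ∎

We now fix the parameters. Let $K$ be the least odd integer with $K\ge\max\{6d,4C_1\Lambda\}$. Let $\ell$ be the least nonnegative integer with $4C_2\Lambda h_\ell^2\le1$, or $J$ if that is smaller. Put $\beta=3\Lambda$. There are then at most $C\Lambda N$ cliques, each of size at most $C\Lambda^d$.

THEOREM 7. *Every $\Lambda$-elliptic form $a$ satisfies*

$$a(u)+\beta|z|^2\succeq\tfrac14\|\nabla u\|^2. \tag{12}$$

*Moreover, $a\ge0$ on $V_J$ if and only if $a(u)\in\Sigma$.*

*Proof.* Define $q_T(v)=a_T(v)+\Lambda\|v\|_T^2-\|\nabla v\|_T^2$. By (2), $q\ge0$ on $V_J$ and $q_T(v)\le2\Lambda\|v\|_{1,T}^2$. On the element clique of the parent of $T$, the last equation in (5) gives

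$$q_T(u)=\frac1K\sum_\sigma q_T(u_J^\sigma)-\frac1K\sum_\sigma q_T(u_J^\sigma-u).$$

Summing over $T$ and using Lemmas 5 and 6, we obtain

$$q(u)\succeq\frac1K\sum_\sigma q(u_J^\sigma)-\frac{2\Lambda}K\sum_\sigma\|u_J^\sigma-u\|_1^2\succeq-\tfrac12\|\nabla u\|^2.$$

Thus $a(u)+\Lambda\|u\|^2\succeq\frac12\|\nabla u\|^2$, and Lemma 4(b) gives (12).

We have already seen that $a(u)\in\Sigma$ implies $a\ge0$. Conversely, assume $a\ge0$. By (12), $a$ is positive definite on $\ker Z$. Hence $V_J=\ker Z\oplus V'$, where $V'$ is the $a$-orthogonal complement of $\ker Z$. Choose a linear map $\Psi$ from the space of $z$ into $V'$ such that $\Psi Zv=v$ for $v\in V'$. Then $v-\Psi Zv\in\ker Z$ for every $v\in V_J$.

The substitution $\xi\mapsto\xi-\mathcal L\Psi z$ preserves $\Sigma$. Indeed, $z$ lies in every clique, and $\mathcal L\Psi z$ satisfies all the equations. Applying it to (12) gives

$$a(u-\Psi z)+\beta|z-Z\Psi z|^2\in\Sigma.$$

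Now use the polynomial identity

$$a(u)=\Big(a(u-\Psi z)+\beta|z-Z\Psi z|^2\Big)+a(\Psi z)+\Big(2a(u-\Psi z,\Psi z)-\beta|z-Z\Psi z|^2\Big).$$

The first term is in $\Sigma$. So is the second, since it is a nonnegative form in $z$.

For the third term, let $\Psi_i$ be the columns of $\Psi$. The linear forms $a(u-\Psi z,\Psi_i)$ and the components of $z-Z\Psi z$ vanish on $\mathcal LV_J$. They are therefore linear combinations of the equations (3) and (5). It follows that the third term is a sum of products of one equation with a linear form in $z$. Each product belongs to a clique $\Phi$ and vanishes on $X_\Phi$, so this term is also in $\Sigma$. ∎

The second half of the proof uses only (12). The equivalence therefore survives the addition of arbitrarily large nonnegative element forms, such as stiff inclusions or penalties.

### 5.2. Exploiting the decomposition in interior point methods

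COROLLARY 8. *The condition $a(u)\in\Sigma$ can be written as at most $C\Lambda N$ LMIs of size at most $C\Lambda^d$. They are linear in the element matrices and in at most $C\Lambda^{2d+1}N$ additional unknowns. Furthermore, the following hold.*

(a) *If $a_y$ is $\Lambda$-elliptic for every $y\in Y$, these LMIs give an exact reformulation of (1). They are strictly feasible for every $y\in Y$ such that $a_y$ is positive definite.*

(b) *Let $0<\epsilon\le1$ and $\Lambda=1/\epsilon$, and assume only that $a_T(v)\le\|v\|_{1,T}^2$. The LMIs imply $a\ge0$, and they are feasible whenever $a(v)\ge\epsilon\|\nabla v\|^2$ on $V_J$.*

(c) *Suppose each element has a bounded number of design variables, which enter only its own element matrix and its own LMI of bounded size in the description of $Y$. For fixed $\Lambda$, a Newton system for the logarithmic barrier of the reformulation can be solved in $O(N^{3(d-1)/d})$ arithmetic operations.*

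*Proof.* Assign each $a_T$ to a clique containing its variables. Any other way of writing $a$ as $\sum_\Phi q_\Phi$ redistributes the coefficient of each monomial among the cliques that contain it. As in [14], choose a spanning tree on these cliques and introduce one unknown for the amount moved along each edge. The condition $q_\Phi\ge0$ on $X_\Phi$ is then an LMI, and the counts follow.

(a) Exactness is Theorem 7. If $a$ is positive definite, the second half of its proof applies to $a-\delta\|\nabla\cdot\|^2$ for small $\delta>0$. Hence $a(u)\succeq\delta\|\nabla u\|^2$. Every node is joined to $\Gamma$ by a chain of elements, and every other variable is defined from earlier ones by an equation inside a clique. By induction, $\xi_i^2\preceq M\|\nabla u\|^2$ for every variable, with $M$ depending on $J$ and $K$. Thus a small positive multiple of $\sum_\Phi\sum_{i\in\Phi}\xi_i^2$ can be subtracted from $a(u)$ without leaving $\Sigma$. This gives strict feasibility.

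(b) Under the stated lower bound, $a/\epsilon$ is $\Lambda$-elliptic and nonnegative.

(c) For monomials in $z$ alone, use a tree that joins each clique to a nearby element clique of the preceding level, or to the root. Every other monomial occurs only in neighboring cliques. Each unknown can thus be given a level $j$ and a location. It shares LMIs only with unknowns of levels $j+O(1)$ at distance $O(h_j)$, so the Hessian can be assembled in $O(N)$ operations.

Consider the unknowns of level at least $i$ that are located in a dyadic cube of side $h_i$. The number of them coupled to an unknown outside this set is

$$O\Big(\sum_{j=i}^J2^{(j-i)(d-1)}\Big)=O\big(2^{(J-i)(d-1)}\big).$$

Nested dissection [12] of the positive semidefinite Hessian, skipping zero pivots, therefore costs $O\big(\sum_i2^{id}2^{3(J-i)(d-1)}\big)=O(N^{3(d-1)/d})$. ∎

For comparison, the barrier Hessian of the original formulation (1) is in general a dense matrix of order proportional to $N$.

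The dual statement takes the place of the completion theorem of [13].

COROLLARY 9. *Let $L$ be a linear functional on the span of the quadratic clique monomials, with $L\ge0$ on $\Sigma$. Then there are $v_1,\dots,v_N\in V_J$ such that $\sum_ia(v_i)\le L(a)$ for every $\Lambda$-elliptic form $a$.*

*Proof.* In the space of finite element forms, let $\mathcal P$ be the cone of nonnegative forms, and let $\mathcal E$ be the convex cone of positive multiples of $\Lambda$-elliptic forms. Theorem 7 gives $L\in(\mathcal P\cap\mathcal E)^*$. The form $\|\nabla\cdot\|^2$ belongs to $\mathcal E$ and is positive definite. Therefore $(\mathcal P\cap\mathcal E)^*=\mathcal P^*+\mathcal E^*$, and every element of $\mathcal P^*$ is represented by a positive semidefinite matrix $\sum_iv_iv_i^\top$. ∎

## 6. Sparse POP relaxations

We now use the same cliques for the nonconvex problem

$$\min_{u\in V_J}E(u)\triangleq a(u)+f(u)+\int_\Omega W(x,u(x))\,dx. \tag{13}$$

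Here $a$ is $\Lambda$-elliptic and $f$ is linear. The polynomial $W(x,\cdot)$ has degree at most $r$ and measurable coefficients bounded by $\Lambda$. We assume $r\ge2$, and $r\le2d/(d-2)$ if $d\ge3$.

We also assume that $W(x,\cdot)$ is SOS-convex. This means that $W(x,p)-W(x,q)-\nabla_qW(x,q)\cdot(p-q)$ is a sum of squares (SOS) in $(p,q)$; see [2]. For example, Ginzburg–Landau energies with potential $\kappa(x)(|u|^2-1)^2$, bounded $\kappa\ge0$, and $d\le4$ have this form once the quadratic term is moved into $a$.

Let $\mathcal S_w$ be the cone generated by the following polynomials of degree at most $2w$: squares in the variables of one clique, and polynomial multiples of a clique's equations in the variables of that clique. Projecting $\xi_\Phi$ onto $X_\Phi$ shows that $\Sigma\subset\mathcal S_1$. For $R>0$, put

$$\mathcal Q_w=\mathcal S_w+(R^2-|z|^2)\mathcal S_{w-1}.$$

The sparse moment relaxation of order $w$ minimizes $L(E)$ over linear functionals $L$ on the clique monomials of degree at most $2w$, subject to $L(1)=1$ and $L\ge0$ on $\mathcal Q_w$. For fixed $\Lambda$ and $w$, it is an SDP with $O(N)$ variables and $O(N)$ blocks of bounded size.

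THEOREM 10. *Suppose that $u^\star\in V_J$ satisfies $\|\nabla u^\star\|\le R$ and $|Zu^\star|\le R$, and that for some $\mu>0$,*

$$E(v)\ge E(u^\star)+\mu\|\nabla(v-u^\star)\|^2\qquad\text{for all }v\in V_J. \tag{14}$$

*There is an order $w$, depending on $\Lambda,r,\mu,R$ and the data of section 2 but not on $J$, at which the relaxation has value $E(u^\star)$. The first moments of every optimal solution are the nodal values of $u^\star$.*

*Proof.* Constants in this proof may also depend on $\Lambda,r,\mu,R$. Write $E^\star=E(u^\star)$, $z^\star=Zu^\star$, and $t=z-z^\star$, in orthonormal coordinates. The dimension of $t$ is bounded independently of $J$.

*Step 1: a family of certificates.* Put $E_\zeta(v)=E(v)+\beta|Zv-\zeta|^2$. Let $U\in V_J$ and $\zeta$ be affine functions of $z$. Define $\varrho\in V_J$, a polynomial function of $z$, by $\int\nabla\varrho:\nabla v=E_\zeta'(U)v$ for all $v\in V_J$. We claim that

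$$E(u)+\beta|z-\zeta|^2-E_\zeta(U)+\|\nabla\varrho\|^2-\big\|\nabla\big(\tfrac12(u-U)+\varrho\big)\big\|^2\in\mathcal S_r. \tag{15}$$

With $v=u-U$, expansion shows that this polynomial equals

$$\Big(a(v)+\beta|z-ZU|^2-\tfrac14\|\nabla v\|^2\Big)+\int_\Omega\big(W(x,u)-W(x,U)-\nabla_qW(x,U)\cdot v\big)+2\beta\langle ZU-\zeta,z-Zu\rangle.$$

The first term is obtained from (12) by the substitution $\xi\mapsto\xi-\mathcal LU$, which preserves $\mathcal S_1$. The second is SOS on each element, because SOS polynomials of bounded degree form a closed convex cone. In the third, $z-Zu$ is a linear combination of the equations (3). This proves (15). The last square in (15) lies in $\mathcal S_r$, so it may be omitted.

*Step 2: constant choices.* Let $b=\frac12\min\{\mu C_0^{-2},\beta\}$. Fix a vector $\eta$, put $\zeta=z^\star+\eta$, and let $U$ minimize $E_\zeta$. Then $\varrho=0$. By (14) and Lemma 4(c), $E_\zeta(U)\ge E^\star+b|\eta|^2$. Hence

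$$E-E^\star-p_\eta(t)\in\mathcal S_r,\qquad p_\eta(t)\triangleq b|\eta|^2-\beta|t-\eta|^2. \tag{16}$$

For $\eta=0$ we have $U=u^\star$, and keeping the last square gives

$$E-E^\star+\beta|t|^2-\tfrac14\|\nabla(u-u^\star)\|^2\in\mathcal S_r. \tag{17}$$

*Step 3: an affine choice.* By (14), $E'(u^\star)=0$ and $H(v)\triangleq\frac12E''(u^\star)(v,v)\ge\mu\|\nabla v\|^2$. Let $\Theta t$ minimize $H(v)+\beta|Zv-t|^2$ over $v\in V_J$. The map $\Theta$ is linear, the minimum is at least $b|t|^2$, and comparison with $v=0$ gives $\mu\|\nabla\Theta t\|^2\le\beta|t|^2$.

Take $\zeta=z$ and $U=u^\star+\Theta t$ in (15). Then $E-E^\star-p(t)\in\mathcal S_r$, where

$$p(t)=E_z(U)-E^\star-\|\nabla\varrho\|^2.$$

The optimality condition for $\Theta t$ shows that $\varrho$ has no constant or linear term in $t$. Thus $p$ has no constant or linear term, and its quadratic part is at least $b|t|^2$.

By (2) and the Sobolev embedding $H^1\subset L^r$, the derivative $E''$ is bounded on bounded sets, uniformly in $J$. Hence $|p(t)|\le C$ for $|t|\le1$. Since $\deg p\le2r$, the coefficients of $p$ are bounded as well.

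For a term $\kappa t_it^\alpha$ of degree at least three and any $\epsilon>0$, the polynomial $\kappa t_it^\alpha+\epsilon|t|^2+\frac{\kappa^2}{4\epsilon}|t|^{2|\alpha|}$ is SOS. Choosing $\epsilon$ small and summing over these terms, we obtain

$$E-E^\star-|t|^2s(t)\in\mathcal S_r,\qquad s(t)\triangleq\frac b2-C\sum_{i=1}^{2r}|t|^{2i}. \tag{18}$$

*Step 4: combining the certificates.* The polynomials $p_\eta$ and $s$ depend only on the constants and on the dimension of $t$. The same is therefore true of every choice made below.

We have $s(0)>0$, and $p_\eta(\eta)>0$ for $\eta\ne0$. By compactness there are $\eta_1,\dots,\eta_n$ such that at each point of $\mathcal B=\{|t|\le2R\}$, either $s$ or some $p_{\eta_i}$ is positive. For $t\in\mathcal B$, consider the following strict affine inequalities in $\tau\in\mathbb R^n$:

$$\tau_i>0,\qquad\theta\triangleq1-|t|^2\sum_i\tau_i>0,\qquad\pi\triangleq\theta s+\sum_i\tau_ip_{\eta_i}>0.$$

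If $s(t)>0$, any small positive $\tau$ is a solution. Otherwise $t\ne0$ and some $p_{\eta_i}(t)>0$. In that case take $\tau_i$ slightly below $|t|^{-2}$ and the other components small. A partition of unity gives a continuous solution $\tau(t)$ on $\mathcal B$, and the Weierstrass theorem gives a polynomial one. Fix $\delta$ with $0<\delta<\min_{\mathcal B}\pi$.

By Putinar's theorem [19], every polynomial that is positive on $\mathcal B$ equals $s_0+(4R^2-|t|^2)s_1$ for some SOS polynomials $s_0,s_1$. Apply this to $\theta$, the $\tau_i$, and $\pi-\delta$, and note that

$$4R^2-|t|^2=2(R^2-|z|^2)+2(R^2-|z^\star|^2)+|z+z^\star|^2.$$

By (16) and (18), the polynomial

$$E-E^\star-\delta|t|^2=\theta\big(E-E^\star-|t|^2s\big)+\sum_i|t|^2\tau_i\big(E-E^\star-p_{\eta_i}\big)+|t|^2(\pi-\delta)$$

then belongs to $\mathcal Q_w$, with $w$ independent of $J$. Combining it with (17) gives

$$E-E^\star-\delta'\|\nabla(u-u^\star)\|^2\in\mathcal Q_w\qquad\text{for some }\delta'>0.$$

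Every feasible $L$ thus has $L(E)\ge E^\star$, and evaluation at $\mathcal Lu^\star$ attains this value. An optimal $L$ satisfies $L(\|\nabla(u-u^\star)\|^2)=0$. The Cauchy–Schwarz inequality on each element gives $\nabla L(u)=\nabla u^\star$, and so $L(u)=u^\star$. ∎

## 7. Limits of the approach

We first show that some restriction such as (2) is needed. The *semidefinite extension degree* of a convex set is the least $k$ such that the set is a linear image of the solution set of finitely many LMIs of size at most $k$. It does not increase under linear images or under intersection with subspaces. A closed convex cone and its dual have the same degree [21], and the cone of $n\times n$ positive semidefinite matrices has degree $n$ [4].

PROPOSITION 11. *Let $d=m=2$, and consider the standard triangulation of a square with $n\times n$ interior nodes and $\Gamma=\partial\Omega$. The cone of all nonnegative finite element forms has semidefinite extension degree at least $n=\sqrt{N/2}$.*

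*Proof.* The dual cone consists of the partial Gram matrices of vectors $p_{ij},q_{ij}$, one for each component at each interior node $(i,j)$. An inner product is specified when the two nodes share an element. The conditions

$$|p_{ij}-p_{i,j+1}|^2=0,\qquad|q_{ij}-q_{i+1,j}|^2=0,\qquad|p_{ii}-q_{ii}|^2=0$$

are linear in the specified entries. They say that $p_{ij}=x_i$ and $q_{ij}=x_j$ for some vectors $x_1,\dots,x_n$. The specified entries $\langle p_{ij},q_{ij}\rangle$ then range over exactly the $n\times n$ positive semidefinite matrices. The quoted results finish the proof. ∎

Next we show that adding a bounded coarse space to local cliques cannot replace the hierarchy. The proof uses a two-valued test function, an idea used for occupation measure relaxations in [16].

PROPOSITION 12. *Let $d=m=2$, let $\Omega$ be a polygonal annulus around the origin, and let $\Gamma=\partial\Omega$. There are $\Lambda$ and a form $a$, $\Lambda$-elliptic and nonnegative on every $V_J$, with the following property. For any fixed $k$ and $\rho$ and all large $J$, there is no representation*

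$$a(u)=\sum_iq_i(u|_{I_i},Mu)$$

*with positive semidefinite forms $q_i$, node sets $I_i$ of diameter at most $\rho h_J$, and a linear map $M:V_J\to\mathbb R^k$.*

*Proof.* Regard $u$ as complex valued, and let $\vartheta$ be half the polar angle. Then $\nabla\vartheta$ is smooth on $\bar\Omega$, while $e^{\mathrm i\vartheta}$ is defined only up to sign. Let $\lambda$ be the minimum of $\|\nabla u-\mathrm iu\nabla\vartheta\|^2/\|u\|^2$ on $H_0^1$, and put

$$a(u)=2\big(\|\nabla u-\mathrm iu\nabla\vartheta\|^2-\lambda\|u\|^2\big).$$

This form is nonnegative, and it is $\Lambda$-elliptic for a fixed $\Lambda$.

Since $|\nabla u-\mathrm iu\nabla\vartheta|\ge|\nabla|u||$, the number $\lambda$ is at least the first Dirichlet eigenvalue of the Laplacian. Equality would force the modulus of a minimizer $u$ to be the positive ground state, and $u/|u|$ to be locally a constant multiple of $e^{\mathrm i\vartheta}$. This is impossible for a single-valued $u$. Hence there is a real $\varphi\in C_c^\infty(\Omega)$ with $\|\nabla\varphi\|^2<\lambda\|\varphi\|^2$.

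Suppose the representation exists for infinitely many $J$, and put $\tilde a(u)=\sum_iq_i(u|_{I_i},0)$. The form $a-\tilde a$ vanishes on $\ker M$, so it has rank at most $2k$. Its matrix has a bounded number of nonzero entries in each row and column. Nonzero rows with disjoint supports are independent, so the number of nonzero rows is bounded independently of $J$.

Multiply $\varphi$ by logarithmic cutoffs between the radii $h_J$ and $h_J^{1/2}$ around the nodes of these rows, and interpolate. Each interpolated cutoff has Dirichlet energy $O(1/J)$. We obtain real finite element functions $\varphi_J$ that vanish at these nodes and converge to $\varphi$ in $H^1$.

Define a functional $L$ on products of nearby nodal variables by evaluation at $\varphi_Je^{\mathrm i\vartheta}$, using the same local branch at both nodes. The sign cancels, so $L$ is well defined for large $J$. We have $L(\tilde a)\ge0$ and $L(a-\tilde a)=0$. On the other hand, the $H^1$ interpolation error of $\varphi_Je^{\mathrm i\vartheta}$ on an element $T$ is at most $Ch_J\|\varphi_J\|_{1,T}$. Therefore

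$$L(a)\to2\big(\|\nabla\varphi\|^2-\lambda\|\varphi\|^2\big)<0,$$

which is a contradiction. ∎

## 8. Conclusion

For uniformly elliptic finite element constraints, the block size of an exact SDP formulation can be bounded in terms of the ellipticity constant, whatever the treewidth of the mesh. This is achieved with linear total size by placing the whole grid hierarchy inside the SDP. The same cliques give exact moment relaxations for the semilinear problems of section 6.

The results are theoretical, and we have not tested the formulation numerically. The bound $O(\Lambda^d)$ is not optimized and deteriorates for very soft materials or high frequencies. The order in Theorem 10 is not explicit. Smaller blocks, locally refined meshes, and a solver for the Newton systems that runs in linear time are natural next questions.
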